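\documentclass[manuscript,nonacm]{acmart}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[An Omnibus Dirichlet Process Prior in High Dimensions]{An Omnibus Dirichlet Process Prior That Attains the Sharp Clustering Threshold for High-Dimensional Spherical Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian Dirichlet process mixtures are used to cluster high-dimensional features and to generate knockoffs for them. Their posterior can collapse as the dimension grows, and Martens et al.\ asked for a default prior with mathematical guarantees in this setting. This paper gives one for $n$ observations in $p\ge n$ dimensions, $\log p=o(n)$, drawn from a fixed but unknown number of spherical Gaussian clusters. The clusters must have comparable sizes, polynomially bounded means, and variances bounded away from zero and infinity. The prior has a vanishing concentration parameter and a Wishart hyperprior on its base measure, and it depends only on $n$ and $p$. We identify an explicit effective separation $D$ that reflects the whole configuration of the clusters. If $D\to\infty$, the posterior finds the number of clusters and misassigns at most a fraction $\exp\{-(1-o(1))D^2/8\}$ of the observations. It recovers the partition exactly above the threshold $D^2=8\log n$. Below that threshold, in a local minimax sense, no procedure recovers the partition or has a better error exponent. In contrast, when $p\gg n^2$ we exhibit mixtures far above the threshold on which every centered isotropic Normal-Wishart base measure fails to recover the partition, even with hyperparameters chosen from the data. Above the threshold, the new prior also yields knockoffs with asymptotic false discovery rate control and no need for unlabeled data.
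\end{abstract}

\maketitle

\section{INTRODUCTION}
Genomic and clinical datasets often have more features than subjects, and the subjects often come from several unrecorded groups. A Gaussian Dirichlet process mixture (GDPM) \citep{Lo84,EscoWest95} is an attractive model for such data because the number of groups need not be chosen in advance. \citet{MartBane21} used it to generate knockoffs \citep{CandFan18} for feature selection with false discovery rate (FDR) control. Their generator first estimates a partition of the subjects and then samples from the fitted clusters, so its quality rests on the posterior distribution of the partition.

That posterior is fragile in high dimensions. For fixed $n$ and $p\to\infty$, \citet{ChanCana23} showed that standard priors can put all observations in one cluster, or each in its own, regardless of the true grouping. They proposed a latent factor mixture and compared it with an oracle that observes the factors. \citet{YaoXie25} obtained guarantees for a Bayesian mixture whose means are sparse. \citet{MartBane21} kept the conjugate Normal-Wishart model and tuned it for $n,p\le250$, starting from the low information omnibus prior of \citet{ShiMart19}. They left a high-dimensional omnibus prior with provable properties as future work.

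Avoiding collapse is a modest goal. A default prior should find the clusters whenever the data allow it, and the frequentist literature indicates what that means. For spherical components with a common variance, \citet{Ndao22} found the sharp threshold for exact recovery of two clusters with opposite means. \citet{ChenYang21} found it for $K$ clusters of equal size, and \citet{EvenGira24} determined its order for general $K$. A recent preprint \citep{Sharp26} studies sharp partial recovery with growing $K$. For $K>2$ these are worst-case results over classes described by cluster sizes and distances between centers.

This paper constructs a prior that meets a stronger, configuration-by-configuration standard for a fixed number of spherical Gaussian clusters of comparable size when $p\ge n$. We determine the sharp threshold and the sharp error exponent for arbitrary arrangements of the means, with unequal sizes and unequal variances. One GDPM posterior attains both without being told any of these quantities or the number of clusters. To our knowledge, neither the general threshold nor its attainment by a posterior distribution was known. We also show that no tuning of the usual isotropic Normal-Wishart prior can do the same.

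Section 2 defines the prior and a knockoff generator based on it. Section 3 states the recovery theorem, the matching lower bound, and the consequence for FDR control. Section 4 compares these results with known thresholds and with the Normal-Wishart prior. Section 5 discusses limitations, and the appendix contains the proofs.

\section{OMNIBUS GAUSSIAN DIRICHLET PROCESS MIXTURE}
This section introduces the prior and shows that the marginal likelihood of a partition is an integral whose dimension does not depend on $p$. Throughout, $\N(\mu,\Sigma)$ has covariance $\Sigma$, and $\mathrm{Wishart}(W,v)$ has mean $vW$.

\subsection{Model and Choice of Hyperparameters}
The rows $\X_i$ of the $n\times p$ feature matrix $\X$ are modeled as
\begin{equation}\label{model}
\begin{split}
\X_i\mid \mu_i,\tau_i&\overset{ind}\sim \N(\mu_i,\tau_i^{-1}I_p),\\
(\mu_i,\tau_i)\mid G&\overset{iid}\sim G,\\
G\mid\Lambda&\sim\mathrm{DP}(G_0,\alpha),\qquad G_0=\N(0,\Lambda^{-1})\times\mathrm{Ga}(1,1),\\
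\Lambda&\sim\mathrm{Wishart}(\psi^{-1}I_p,\,p),\qquad \psi=\frac1{n\sqrt p}.
\end{split}
\end{equation}
The concentration parameter $\alpha<1$ may be any sequence such that
\begin{equation}\label{alpha}
\log p=o(\log(1/\alpha)),\qquad \log(1/\alpha)=O(n).
\end{equation}
Such a sequence exists exactly when $\log p=o(n)$. For example, $\alpha=p^{-\log\log n}$ works if $\log p\le n/\log\log n$.

The Wishart distribution has been moved from the kernel to the base measure. Under a fixed isotropic base measure, two independent atoms are nearly orthogonal. Two clusters that are close to each other but far from the origin are then exponentially unlikely in $p$. The heavy-tailed hyperprior in \eqref{model} lets the atoms share directions at a cost that is only polynomial in $p$. The scale $\psi$ is the resolution to which the data determine the normalized inner products of weak cluster means.

Wishart hyperpriors on a base measure go back to \citet{MullErka96}, and vanishing concentration parameters were used by \citet{OhnLin23}. The induced prior on the means is related to the singular value shrinkage prior of \citet{MatsKoma15}. What is new here is the scaling and its analysis.

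\subsection{Posterior Distribution of the Partition}
Ties among the $(\mu_i,\tau_i)$ define a partition $\pi$ of the observations, with prior probability
\[
\mathrm P(\pi)=\frac{\alpha^{|\pi|}\prod_{B\in\pi}(|B|-1)!}{\alpha(\alpha+1)\cdots(\alpha+n-1)}.
\]
Stack the means of $K$ atoms in a $K\times p$ matrix $M$. Integrating out $\Lambda$ gives $M$ a density proportional to $|\psi I_K+MM^\top|^{-(p+K)/2}$. The same density arises if the \emph{columns} of $M$ are independent $\N(0,\Gamma)$ vectors and $\Gamma^{-1}\sim\mathrm{Wishart}(\psi^{-1}I_K,K)$. This is the familiar duality of the matrix $t$ distribution \citep{Dawi81}.

Let $\theta=(\Gamma,\varsigma_1^2,\dots,\varsigma_K^2)$, where the $\varsigma_k^2$ are the variances of the atoms, and let $\nu$ be its prior. For labels $z\in\{1,\dots,K\}^n$ with $n\times K$ indicator matrix $Z$, the columns of $\X$ are then independent centered Gaussian vectors with covariance
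\[
\Sigma(z,\theta)=\diag(\varsigma_{z_1}^2,\dots,\varsigma_{z_n}^2)+Z\Gamma Z^\top .
\]
Write $L_{z,\theta}$ for the resulting density of $\X$. If $z$ induces $\pi$, possibly leaving some labels unused, the posterior is
\begin{equation}\label{post}
\Pi(\pi\mid\X)\propto \mathrm P(\pi)\,m_\pi(\X),\qquad m_\pi=\int L_{z,\theta}\,\nu(d\theta).
\end{equation}
It depends on the data only through $\X\X^\top$.

\subsection{Knockoff Generation}
Draw one partition from \eqref{post}. Independently for every block and every feature, permute the values of that feature uniformly within the block, and call the result $\widetilde\X$. This applies the conditional knockoff construction of \citet{HuanJans20} inside each sampled cluster. It uses neither the outcome nor a separate unlabeled sample.

\section{RECOVERY OF THE PARTITION IN HIGH DIMENSIONS}
We now evaluate the posterior under a fixed data-generating distribution. The rows are independent, with $\X_i\sim\N(\mu_{z_i^*},\sigma^2_{z_i^*}I_p)$. The true labels $z^*$ induce a partition $\pi^*$ with block sizes $n_1,\dots,n_K$. From here on, $\mu_k$ and $\sigma_k^2$ denote the true parameters of cluster $k$. They and $p$ may change with $n$, subject to the following condition.

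\medskip\noindent\textbf{Condition A.} The number $K$ and a constant $\eta\in(0,1)$ are fixed, $p\ge n\to\infty$, and for every $k$,
\[
n_k\ge\eta n,\qquad \eta\le\sigma_k^2\le1/\eta,\qquad \|\mu_k\|\le p^{1/\eta}.
\]
The prior uses neither $K$ nor $\eta$. The means need not be sparse or linearly independent, and their distances may be of very different orders.

Let $S=\sum_k n_k\sigma_k^{-2}\mu_k\mu_k^\top$. Define the \emph{effective separation} $D=\min_{k\ne l}D_{kl}$ by
\begin{equation}\label{D}
D_{kl}^2=\frac{(\mu_k-\mu_l)^\top S(S+pI)^{-1}(\mu_k-\mu_l)}{\sigma_k\sigma_l}
+\frac p2\log^2\frac{\sigma_k^2}{\sigma_l^2},
\end{equation}
with $D=\infty$ if $K=1$. The matrix $S(S+pI)^{-1}$ discounts each direction according to how well all the clusters together reveal it. The second term measures the information in the variances.

The distance $r(\pi,\pi')$ between two partitions is the smallest number of observations whose removal makes them agree. It is a metric.

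\begin{thm}\label{upper}
Suppose that Condition A and \eqref{alpha} hold and that $D\to\infty$. For every $\epsilon\in(0,1)$, the posterior of model \eqref{model} satisfies
\[
\E\,\Pi\Big(|\pi|=K\ \text{and}\ r(\pi,\pi^*)\le n e^{-(1-\epsilon)D^2/8}\ \Big|\ \X\Big)\to1.
\]
Moreover:
\begin{enumerate}
\item[(a)] If $D^2\le8\log n$, a posterior draw $\pi$ has $\E\,r(\pi,\pi^*)\le ne^{-(1-\epsilon)D^2/8}$ for large $n$.
\item[(b)] If $D^2\ge(8+\epsilon)\log n$, then $\E\,\Pi(\pi^*\mid\X)\to1$.
\end{enumerate}
\end{thm}

The constant 8 cannot be improved at any configuration. Let $M$ have rows $\mu_k^\top$. Let $\mathcal U$ consist of the mixtures with the same variances whose mean matrix $M'$ and labels $z'$ satisfy
\[
(1-p^{-1/4})MM^\top\preceq M'M'^\top\preceq(1+p^{-1/4})MM^\top,\qquad \#\{i:z_i'\ne z_i^*\}\le n/D.
\]
A procedure designed for $\mathcal U$ knows $K$, the variances, almost all labels, and nearly the exact geometry of the means. It does not know their orientation in $\mathbb R^p$. Write $\pi'$ for the partition induced by $z'$.

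\begin{thm}\label{lower}
Suppose that Condition A holds, $D\to\infty$, and $D^2\le8\log n$. Every mixture in $\mathcal U$ has effective separation $(1+o(1))D$. For every $\epsilon>0$ and every sequence of possibly randomized estimators $\widehat\pi$:
\begin{enumerate}
\item[(a)] $\sup_{\mathcal U}\E\,r(\widehat\pi,\pi')\ge ne^{-(1+\epsilon)D^2/8}$ for large $n$.
\item[(b)] If $D^2\le(8-\epsilon)\log n$, then $\inf_{\mathcal U}\Pr(\widehat\pi=\pi')\to0$.
\end{enumerate}
\end{thm}

The FDR guarantee of \citet{MartBane21} holds $n$ and $p$ fixed while an independent unlabeled sample grows. Theorem~\ref{upper} gives a guarantee for $p\ge n$ with the mixture fitted to the analysis data.

\begin{cor}\label{fdr}
Assume the conditions of Theorem~\ref{upper}(b). Let the conditional law of the outcome given $\X$ be arbitrary, except that it does not depend on the columns in a set $H_0$ of null features. With the knockoffs of Section 2.3 and any importance statistic having the flip-sign property, the knockoff+ filter at level $q$ satisfies
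\[
\mathrm{FDR}\le q+\E\,\Pi(\pi\ne\pi^*\mid\X)=q+o(1).
\]
\end{cor}

\section{COMPARISON WITH EXISTING RESULTS AND PRIORS}
\subsection{Comparison with Known Thresholds}
Take all variances equal to one. For two clusters with means $\pm\mu$, formula \eqref{D} gives $D^2=4\|\mu\|^4/(\|\mu\|^2+p/n)$. The equation $D^2=8\log n$ is then the threshold of \citet{Ndao22}.

In general $S\succeq\frac{n_kn_l}{n_k+n_l}(\mu_k-\mu_l)(\mu_k-\mu_l)^\top$, and $x\mapsto x/(x+p)$ is operator monotone. Hence
\begin{equation}\label{pair}
D_{kl}^2\ge\frac{\|\mu_k-\mu_l\|^4}{\|\mu_k-\mu_l\|^2+p(n_k^{-1}+n_l^{-1})}.
\end{equation}
For equal sizes, the right side equals $8\log n$ at
\[
\|\mu_k-\mu_l\|^2=4\Big(1+\sqrt{1+\tfrac{Kp}{n\log n}}\Big)\log n,
\]
which is the threshold of \citet{ChenYang21}.

Inequality \eqref{pair} can be very loose. Suppose that three means lie on one line through the origin, with $\mu_1=0$ and $\|\mu_3\|^2\gg p/n+\log n$. The third cluster reveals the line, and the first two can be separated once $\|\mu_2\|^2=(8+\epsilon)\log n$. The worst-case threshold instead grows like $\sqrt{p\log n/n}$. By Theorem~\ref{upper}, the posterior makes use of such structure automatically.

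\subsection{Comparison with the Normal-Wishart Prior}
Now consider the usual GDPM, in which each atom has a full precision matrix $\Omega$ and the base measure is
\begin{equation}\label{nw}
\Omega\sim\mathrm{Wishart}(w^{-1}I_p,v),\qquad \mu\mid\Omega\sim\N(0,(\kappa\Omega)^{-1}).
\end{equation}
The base measure recommended by \citet{MartBane21} belongs to this family. We apply it to the data as given and do not analyze their preliminary standardization step.

\begin{thm}\label{nogo}
Suppose that the true partition contains the following three spherical Gaussian clusters, and possibly others. Clusters $A_1$ and $A_2$ have size $s\ge2$, variance 1, and means $a\pm b/2$, where $\|a\|^2=p$ and $a^\top b=0$. Cluster $B$ has size $2s$, variance 4, and mean 0. Let $p\to\infty$ with $s^2=o(p)$ and $\|b\|^2=o(p/s)$. With probability tending to one, the posterior under \eqref{nw} satisfies
\[
\Pi(\pi^*\mid\X)\le2\binom{2s}{s}^{-1}
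\]
simultaneously for all $w,\kappa,\alpha>0$ and $v>p-1$. The same bound holds under any hyperprior on $(w,\kappa,v,\alpha)$.
\end{thm}

Take $n=4s\to\infty$, $p\gg n^2$, and $\log p=o(n)$. In the whole range
\[
\sqrt{p\log n/n}\ll\|b\|^2\ll p/n,
\]
every prior of the form \eqref{nw} gives the true partition exponentially small posterior probability. By \eqref{pair} and Theorem~\ref{upper}, the prior \eqref{model} gives it posterior probability tending to one.

\section{DISCUSSION}
For spherical Gaussian clusters, a Dirichlet process mixture can be optimal in high dimensions down to the constant in the error exponent. The failure in Theorem~\ref{nogo} comes from the form of the conjugate model, and tuning its scalar hyperparameters does not remove it.

The omnibus prior problem is settled here only under Condition A. The results do not cover correlated noise, non-Gaussian components, growing $K$, or clusters of size $o(n)$. Some restriction on the covariance is unavoidable when $p>n$. To see this, let the first $p-1$ features be pure noise and let the last carry the cluster means. Add to the last feature a combination of the others with $\N(0,R^2I)$ coefficients. The Mahalanobis separation does not change, but as $R\to\infty$ any two labelings become indistinguishable. Covariances with bounded condition number are a natural next case.

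Our guarantees are asymptotic and concern the exact posterior. We have not analyzed the mixing time of a sampler, the power of the knockoffs, or finite-sample performance.

\section{APPENDIX}
This appendix proves the three theorems and the corollary. The proof of Theorem~\ref{upper} follows the shell and prior-ratio method of \citet{GhosGhos00}, carried out with the exact exponent.

\subsection{Notation and Preliminary Facts}
Constants $c,C>0$ depend only on $K$, $\eta$, and the implied constant in \eqref{alpha}. Constants $C_\epsilon$ may also depend on $\epsilon$. Put
\[
\Gamma_*=MM^\top/p,\qquad \theta_*=(\Gamma_*,\sigma_1^2,\dots,\sigma_K^2),\qquad
\Sigma_*=\Sigma(z^*,\theta_*),\qquad L_*=L_{z^*,\theta_*}.
\]
The law $Q$ with density $L_*$ replaces the true means by $\Gamma_*^{1/2}\mathbf G$, where $\mathbf G$ is a $K\times p$ standard Gaussian matrix. The symbol $\E$ without a subscript refers to the true law, whose means are fixed.

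Let $L_\Sigma$ be the density of $p$ independent $\N(0,\Sigma)$ columns. If $\Sigma'^{-1}\Sigma$ has eigenvalues $e^{x_i}$, define
\begin{equation}\label{metric}
d(\Sigma,\Sigma')^2=-\log\int\sqrt{L_\Sigma L_{\Sigma'}}
=\frac p2\log\frac{|(\Sigma+\Sigma')/2|}{|\Sigma|^{1/2}|\Sigma'|^{1/2}}
=\frac p2\sum_i\log\cosh\frac{x_i}2 .
\end{equation}
\citet{Sra16} proved that $d$ is a metric on positive definite matrices. We abbreviate $d(z,\theta)=d(\Sigma(z,\theta),\Sigma_*)$. When $d^2=o(p)$, we have $\max_i|x_i|\to0$ and $d^2=(1+o(1))p\sum_i x_i^2/16$.

Let $N=\diag(n_k/\sigma_k^2)$, so that $S=M^\top NM$, and set
\[
V=\Gamma_*-\Gamma_*(\Gamma_*+N^{-1})^{-1}\Gamma_*=M(S+pI)^{-1}M^\top .
\]
Under $Q$, this is the conditional covariance of a column of the mean matrix given the same column of $\X$. For $\delta=e_k-e_l$, put $g_{kl}=\delta^\top(\Gamma_*-V)\delta$. The second expression for $V$ gives
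\[
\Gamma_*-V=\Gamma_*NV=p^{-1}MS(S+pI)^{-1}M^\top\succeq VNV.
\]
Thus the first term of \eqref{D} is $pg_{kl}/(\sigma_k\sigma_l)$. We also have
\begin{equation}\label{Vbound}
V\preceq N^{-1}\preceq(C/n)I,\qquad \|V\delta\|^2\le Cg_{kl}/n.
\end{equation}
With $\Delta=\diag(\sigma^2_{z_i^*})$, the Woodbury identity gives
\begin{equation}\label{wood}
\Sigma_*^{-1}=\Delta^{-1}-\Delta^{-1}Z_*VZ_*^\top\Delta^{-1},\qquad
\Sigma_*^{-1}Z_*\Gamma_*=\Delta^{-1}Z_*V.
\end{equation}
By operator monotonicity, multiplying the $n_k$ by factors in $[\lambda,1/\lambda]$ multiplies $g_{kl}$ by a factor in the same interval.

Call $z\in\{1,\dots,K\}^n$ \emph{aligned} if no permutation of its labels reduces its Hamming distance to $z^*$. That distance, written $r(z)$, then equals $r(\pi,\pi^*)$ for the induced partition $\pi$. For integers $t\ge1$, define the shells
\[
\Theta_{z,t}=\{\theta:t-1\le d(z,\theta)<t\}.
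\]

\subsection{Likelihood Ratios}
The first lemma transfers bounds from $Q$ to the true law without loss.

\begin{lem}\label{shell}
Assume Condition A.
\begin{enumerate}
\item[(a)] For every symmetric matrix $T$, $\E\exp\tr(T\X\X^\top)\le\E_Q\exp\tr(T\X\X^\top)$.
\item[(b)] For each $\epsilon>0$, all large $n$, and all $z$ and $t$,
\[
\E\sup_{\theta\in\Theta_{z,t}}(L_{z,\theta}/L_*)^{1/2}\le C_\epsilon e^{-(1-\epsilon)t^2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) The right side is infinite unless $\Delta^{-1}-2T$ is positive definite. If it is, the expectation given a mean matrix $M'$ is a Gaussian integral. It equals a constant times $\exp\tr(T'M'M'^\top)$ for a fixed matrix $T'$. Since $\E_QM'M'^\top=MM^\top$, Jensen's inequality proves the claim. In particular,
\begin{equation}\label{half}
\E(L_\Sigma/L_*)^{1/2}\le e^{-d(\Sigma,\Sigma_*)^2}\quad\text{for every }\Sigma\succ0 .
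\end{equation}

(b) For fixed $z$, the matrices $H=\Sigma_*^{1/2}\Sigma(z,\theta)^{-1}\Sigma_*^{1/2}$ lie in a linear space of dimension $J\le K(K+3)/2$. On the shell, \eqref{metric} gives $|x_i|\le u:=2+4t^2/p$ and $\sum_i x_i^2\le C(1+u)t^2/p$. Therefore $H\succeq e^{-u}I$ and $\|H-I\|_F\le Ce^{2u}t/\sqrt p$.

Tile the linear space with cubes of Frobenius diameter $e^{-u}/\sqrt p$. At most $(Cte^{3u})^J$ cubes meet the shell. Take one, containing a shell point $H_0$. Each of its points is $H_0^{1/2}(I+F)H_0^{1/2}$ with $\|F\|_F\le p^{-1/2}$. Because $\big|\log|I+F|-\tr F\big|\le\|F\|_F^2$, the log likelihood is within $1/2$ of an affine function on the cube. Its supremum there exceeds its maximum over the $2^J$ vertices by at most 1.

Each vertex corresponds to a covariance at $d$-distance at most 1 from that of $H_0$, and hence at least $t-2$ from $\Sigma_*$. Applying \eqref{half} at the vertices bounds the expectation by $C(Cte^{3u})^J\exp\{-(t-2)_+^2\}$. This gives the claim because $p\to\infty$.
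\end{proof}

\subsection{The Cost of Incorrect Labels}
The next lemma shows that adjusting $\theta$ cannot hide incorrect labels.

\begin{lem}\label{geom}
Assume Condition A, $K\ge2$, and $D\to\infty$.
\begin{enumerate}
\item[(a)] For each $\gamma>0$, $d(z,\theta)^2/n\to\infty$ uniformly over $\theta$ and aligned $z$ with $r(z)\ge\gamma n$.
\item[(b)] For each $\epsilon>0$ there is $\gamma>0$ such that, for large $n$, all aligned $z$ and all $\theta$ satisfy
\[
d(z,\theta)^2\ge\min\{(1-\epsilon)r(z)D^2/8,\ \gamma n\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $\Sigma=\Sigma(z,\theta)$, $d=d(z,\theta)$, and $r=r(z)$.

(a) Constants in this part may depend on $\gamma$. Some block of $z$ contains at least $cn$ observations from each of two true clusters $k\ne l$. Otherwise, for small $c$, the intersections of size at least $cn$ would match the true clusters one to one with the blocks, and we would have $r\le K^2cn<\gamma n$. Choose subsets $A,B$ of these two intersections with a common size $h$, where $cn\le h\le\eta n/2$.

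The unit vector $a=(\one_A-\one_B)/\sqrt{2h}$ is an eigenvector of $\Sigma$. The reflection $R=I-2aa^\top$ therefore preserves $\Sigma$, and the triangle inequality gives $d(\Sigma_*,R\Sigma_*R)\le2d$. Averaging $\Sigma_*$ with $R\Sigma_*R$ removes the covariance between the direction $a$ and its orthogonal complement. For $\xi\sim\N(0,\Sigma_*)$, \eqref{metric} thus yields
\[
4d^2\ge\frac p2\log\frac{\operatorname{Var}(a^\top\xi)}{\operatorname{Var}(a^\top\xi\mid (I-aa^\top)\xi)}
\ge\frac p2\log\frac{\operatorname{Var}(a^\top\xi)}{\operatorname{Var}(a^\top\xi\mid \xi_i,\ i\notin A\cup B)}.
\]
At least half of each cluster lies outside $A\cup B$. By \eqref{Vbound} applied to those observations, the last denominator is at most $C$. The numerator exceeds it by at least $hg_{kl}/4$. Hence
\[
d^2\ge(p/8)\log(1+cng_{kl})\ge(n/8)\log(1+cpg_{kl}),
\]
where the second inequality uses $p\ge n$.

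Next, vectors supported on $A$ and summing to zero are eigenvectors of both $\Sigma$ and $\Sigma_*$, and the same holds for $B$. The eigenvalues are $\sigma_k^2$ and $\sigma_l^2$ for $\Sigma_*$, but they are equal for $\Sigma$. At least $h-1$ of the $|x_i|$ are therefore at least $\frac12|\log(\sigma_k^2/\sigma_l^2)|$. This gives $d^2\ge cnp\log^2(\sigma_k^2/\sigma_l^2)$. Since $D_{kl}\ge D\to\infty$, the two bounds prove (a).

(b) It suffices to show that $d^2\ge(1-o(1))rD^2/8$ along every sequence with $d^2=o(n)$ and $r\ge1$. On such a sequence $r=o(n)$ by (a). Put $F=\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}-I$. Then $\|F\|_F\to0$ and $d^2=(1+o(1))p\|F\|_F^2/16$.

Let $J_l=\{i:z_i=z_i^*=l\}$. Vectors supported on $J_l$ and summing to zero are eigenvectors of $F$ with eigenvalue $\sigma_l^2/\varsigma_l^2-1$. Consequently
\begin{equation}\label{var}
|\varsigma_l^2-\sigma_l^2|\le C\|F\|_F/\sqrt n .
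\end{equation}
For a mislabeled observation $i$, with $k=z_i^*$ and $l=z_i$, define
\[
a_i=e_i-\one_{J_l}/|J_l|,\quad \delta_i=e_k-e_l,\quad s_i=\sigma_k^2-\sigma_l^2,\quad g_i=g_{kl},\quad
y_i=s_ie_i+Z_*\Gamma_*\delta_i .
\]
Then $\Sigma a_i=\varsigma_l^2a_i$ and $\Sigma_*a_i=\sigma_l^2a_i+y_i$, so
\begin{equation}\label{Fa}
Fa_i=\varsigma_l^{-1}\Sigma^{-1/2}y_i+(\sigma_l^2/\varsigma_l^2-1)a_i .
\end{equation}
Let $\mathbf A$ have the $r$ columns $a_i$. In operator norm, $\mathbf A^\top\mathbf A=I+O(r/n)$. Any matrix $O$ with orthonormal columns satisfies $\|F\|_F^2\ge2\|FO\|_F^2-\|O^\top FO\|_F^2$, and both norms on the right are at most $\|F\|_F$. Apply this with $O=\mathbf A(\mathbf A^\top\mathbf A)^{-1/2}$.

By \eqref{var}, the last terms in \eqref{Fa} have total Frobenius norm $O(\sqrt{r/n})\|F\|_F$. Replacing $\Sigma^{-1}$ by $\Sigma_*^{-1}$, and $\varsigma_l$ by $\sigma_l$, changes the remaining squared norms by factors $1+o(1)$. We obtain
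\begin{equation}\label{T12}
(1+o(1))\|F\|_F^2\ge2T_1-T_2,\qquad
T_1=\sum_i\frac{y_i^\top\Sigma_*^{-1}y_i}{\sigma_{z_i}^2},\qquad
T_2=\sum_{i,j}\frac{(a_j^\top y_i)^2}{\sigma_{z_i}^2\sigma_{z_j}^2},
\end{equation}
together with $T_1\le(1+o(1))\|F\|_F^2$. The sums run over mislabeled observations.

By \eqref{wood} and \eqref{Vbound},
\[
y_i^\top\Sigma_*^{-1}y_i=s_i^2\Big(\frac1{\sigma_k^2}-\frac{V_{kk}}{\sigma_k^4}\Big)+\frac{2s_i(V\delta_i)_k}{\sigma_k^2}+g_i
=(1+o(1))\Big(\frac{s_i^2}{\sigma_k^2}+g_i\Big).
\]
Since $T_1\to0$, we get $\sum_i(s_i^2+g_i)\to0$. In particular $\sigma_{z_i}/\sigma_{z_i^*}\to1$ uniformly.

For $T_2$, note that
\[
a_j^\top y_i=s_i\mathrm I(i=j)+\delta_j^\top(\Gamma_*-V)\delta_i+\delta_j^\top V\delta_i .
\]
The second term is at most $\sqrt{g_ig_j}$ in absolute value, and the third is at most $C\sqrt{g_i/n}$. Their squares sum to at most $(\sum_i g_i)^2+C(r/n)\sum_i g_i=o(\sum_i g_i)$. Hence $T_2=\sum_i s_i^2/\sigma_{z_i}^4+o(T_1)$. Substitution in \eqref{T12} gives
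\[
\|F\|_F^2\ge(1-o(1))\sum_i\Big(\frac{s_i^2}{\sigma_{z_i}^4}+\frac{2g_i}{\sigma_{z_i}^2}\Big)
=(1-o(1))\frac2p\sum_iD^2_{z_i^*z_i}.
\]
Multiplying by $p/16$ completes the proof.
\end{proof}

\subsection{Prior Mass}
Put $B_*=p^{-1/2}(\Gamma_*+I/n)=p^{-1/2}\Gamma_*+\psi I$ and
\[
\Theta_0=\{\theta:\ B_*\preceq\Gamma-\Gamma_*\preceq2B_*,\ \ 0\le\varsigma_k^2-\sigma_k^2\le(np)^{-1/2}\text{ for all }k\}.
\]
Let $\bar L$ be the $\nu$-average of $L_{z^*,\theta}$ over $\Theta_0$, so that $m_{\pi^*}\ge\nu(\Theta_0)\bar L$.

\begin{lem}\label{prior}
Under the conditions of Theorem~\ref{upper}:
\begin{enumerate}
\item[(a)] $\nu(\Theta_0)\ge p^{-C}$, $\E(L_*/\bar L)\le C$, and $\E_Q(L_*/\bar L)\le C$.
\item[(b)] If $K\ge2$, then for each $\epsilon>0$, all large $n$, all aligned $z$, and all $t$,
$\nu(\Theta_{z,t})\le C_\epsilon e^{\epsilon t^2}\nu(\Theta_0)$.
\end{enumerate}
\end{lem}

\begin{proof}
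(a) The prior density of $\Gamma$ is a constant depending on $K$ times
\[
f(\Gamma)=\psi^{K^2/2}|\Gamma|^{-K-1/2}\exp(-\psi\tr\Gamma^{-1}/2).
\]
Put $f_*=\psi^{K^2/2}|\Gamma_*+\psi I|^{-K-1/2}$. On $\Theta_0$ we have $\Gamma_*+\psi I\preceq\Gamma\preceq3(\Gamma_*+\psi I)$, so $f\ge cf_*$. The prior density of each variance is bounded above and below near $[\eta,1/\eta]$. The volume of $\Theta_0$ is a constant times $|B_*|^{(K+1)/2}(np)^{-K/2}$. Condition A now gives $\nu(\Theta_0)\ge p^{-C}$.

For $\theta\in\Theta_0$, the difference $\Sigma(z^*,\theta)-\Sigma_*$ has two parts. One is diagonal, with entries in $[0,(np)^{-1/2}]$. The other has rank at most $K$ and lies between $0$ and $Cp^{-1/2}\Sigma_*$. The eigenvalues $\lambda_i\ge1$ of $\Sigma_*^{-1}\Sigma(z^*,\theta)$ therefore satisfy $\sum_i(\lambda_i-1)^2\le C/p$. By Lemma~\ref{shell}(a),
\[
\E\frac{L_*}{L_{z^*,\theta}}\le\E_Q\frac{L_*}{L_{z^*,\theta}}=\prod_i\{1-(1-\lambda_i^{-1})^2\}^{-p/2}\le C.
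\]
Convexity of $x\mapsto1/x$ gives both bounds for $\bar L$.

(b) Fix a small $\gamma>0$. If $t^2>\gamma n$, the claim follows from (a) and $\log p=o(n)$.

Suppose that $t^2\le\gamma n$ and $\theta\in\Theta_{z,t}$. Lemma~\ref{geom}(a) gives $|J_k|\ge\eta n/2$, and \eqref{metric} gives $\sum_i x_i^2\le Ct^2/p$. As in \eqref{var}, $|\varsigma_k^2-\sigma_k^2|\le Ct(np)^{-1/2}$. The averages of a column over $J_1,\dots,J_K$ have covariance $\Gamma+\diag(\varsigma_k^2/|J_k|)$ under $\Sigma(z,\theta)$, and $\Gamma_*+\diag(\sigma_k^2/|J_k|)$ under $\Sigma_*$. These matrices agree up to factors $1\pm Ct/\sqrt p$ in the positive semidefinite order. Thus
\[
-CtB_*\preceq\Gamma-\Gamma_*\preceq CtB_* .
\]
The shell therefore has volume at most $Ct^C$ times that of $\Theta_0$.

For small $\gamma$ we have $Ct/\sqrt p\le1/2$, so $\Gamma+Ct\psi I\succeq\Gamma_*/2$. It follows that $\Gamma+\psi I\succeq(c/t)(\Gamma_*+\psi I)$. Applying $y^{-K-1/2}e^{-\psi/(2y)}\le C(y+\psi)^{-K-1/2}$ to the eigenvalues of $\Gamma$ gives $f\le Ct^Cf_*$ on the shell. Hence $\nu(\Theta_{z,t})\le Ct^C\nu(\Theta_0)$.
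\end{proof}

\subsection{Proofs of Theorem \ref{upper} and Corollary \ref{fdr}}
\emph{Step 1: partitions with too many blocks.} Let $\varphi(\X)=\Pi(|\pi|>K\mid\X)$. This function is invariant under permutations of the rows and under orthogonal transformations of $\mathbb R^p$.

Under the prior, $|\pi|-1$ is a sum of $n-1$ independent Bernoulli variables with means at most $\alpha$. So $\mathrm P(|\pi|>K)\le(n\alpha)^K$. The partitions with the same block sizes as $\pi^*$ have total prior probability at least $\alpha^{K-1}/(K!\,n^K)$. Since $\sum_\pi\mathrm P(\pi)\int\varphi\,m_\pi=\mathrm P(|\pi|>K)$, permutation invariance gives $\int\varphi\,m_{\pi^*}\le Cn^{2K}\alpha$. By Cauchy--Schwarz and Lemma~\ref{prior}(a),
\[
\E_Q\varphi\le\Big\{\E_Q(L_*/\bar L)\int\varphi\bar L\Big\}^{1/2}\le p^C\sqrt\alpha .
\]
To pass to the true law, consider the event $\|\mathbf G\mathbf G^\top/p-I\|\le p^{-2-1/\eta}$. It has probability at least $p^{-C}$. Indeed, by the Bartlett decomposition it suffices that $K$ chi-squared variables be polynomially close to $p$ and that $K(K-1)/2$ standard normals be polynomially close to 0, all of them independent.

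On this event the random mean matrix $\Gamma_*^{1/2}\mathbf G$ is within $Cp^{-2}$ of $(MM^\top)^{1/2}(\mathbf G\mathbf G^\top)^{-1/2}\mathbf G$. The latter equals $M$ times an orthogonal matrix. The laws of $\X$ under the two mean matrices differ by at most $C\sqrt n\,p^{-2}$ in total variation. Orthogonal invariance and \eqref{alpha} give
\begin{equation}\label{many}
\E\varphi\le p^C\sqrt\alpha+C\sqrt n\,p^{-2}=o(1/n).
\end{equation}
This proves the theorem when $K=1$.

\emph{Step 2: partitions with at most $K$ blocks.} Let $K\ge2$. Fix $\epsilon\in(0,1/4)$ and put $r_n=n\exp\{-(1-4\epsilon)D^2/8\}$. Let $\mathcal B$ be the set of partitions with at most $K$ blocks and $r(\pi,\pi^*)>r_n$. Represent each by an aligned $z$, and put $r=r(z)$ and $d_z=\inf_\theta d(z,\theta)$.

The prior odds satisfy $\mathrm P(\pi)/\mathrm P(\pi^*)\le C^r$. If $r\le\eta n/2$, move the observations one at a time. Every block keeps at least $\eta n/2$ members, so each move changes the prior by a bounded factor. If $r>\eta n/2$, the odds are at most $\alpha^{-K}n^KK^n\le C^r$ by \eqref{alpha}.

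We have $\Pi(\mathcal B\mid\X)\le\min\{1,(L_*/\bar L)R\}$, where
\[
R=\sum_{\pi\in\mathcal B}C^r\sum_{t\ge1}\frac{\nu(\Theta_{z,t})}{\nu(\Theta_0)}\sup_{\theta\in\Theta_{z,t}}\frac{L_{z,\theta}}{L_*}.
\]
Using $\min(1,x)\le x^{1/4}$, Cauchy--Schwarz, and Lemma~\ref{prior}(a), we get $\E\Pi(\mathcal B\mid\X)\le C(\E\sqrt R)^{1/2}$. Only shells with $t>d_z$ are nonempty. Subadditivity of the square root, together with Lemmas~\ref{shell}(b) and \ref{prior}(b), gives
\[
\E\sqrt R\le C_\epsilon\sum_{\pi\in\mathcal B}C^re^{-(1-2\epsilon)d_z^2}.
\]
There are at most $(eKn/r)^r$ partitions at distance $r$. Take $\gamma$ from Lemma~\ref{geom}(b). Choose $\gamma'>0$ so small that the terms with $r<\gamma'n$ have total weight $\sum C^r\le e^{\gamma n/4}$ for large $n$.

By Lemma~\ref{geom}(a), the terms with $r\ge\gamma'n$ sum to at most $e^{-n}$ for large $n$. For the other terms, use Lemma~\ref{geom}(b) and $n/r\le e^{(1-4\epsilon)D^2/8}$. The result is
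\begin{equation}\label{sum}
\E\sqrt R\le C_\epsilon\Big\{\sum_{r>r_n}\big(Ce^{-\epsilon D^2/8}\big)^r+e^{-\gamma n/4}+e^{-n}\Big\}\to0 .
\end{equation}

A partition with fewer than $K$ blocks has $r\ge\eta n>r_n$ for large $n$. Thus \eqref{many} and \eqref{sum} prove the main assertion, with $4\epsilon$ in place of $\epsilon$.

For part (b), take $\epsilon$ small enough that $r_n<1$. For part (a), $D^2\le8\log n$ implies $r_n\ge n^{4\epsilon}$, so \eqref{sum} is smaller than every power of $n$. With \eqref{many}, this gives $\E\,r(\pi,\pi^*)\le r_n+o(1)$. Since $\epsilon$ is arbitrary and $D\to\infty$, part (a) follows. \qed

\medskip
For Corollary~\ref{fdr}, first generate the knockoffs using $\pi^*$. The columns of $\X$ are independent, and each has a law invariant under permutations within the true blocks. If $g$ is a uniform such permutation and $x$ is a column, then $(x,gx)$ and $(gx,x)$ have the same law. The pair $(\X,\widetilde\X)$ is therefore invariant in law under every swap, and $\widetilde\X$ is independent of the outcome given $\X$.

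These two properties imply $\mathrm{FDR}\le q$ for knockoff+; see \citet[Theorem 3.4]{CandFan18} and, for the matrix form, \citet[Theorem 2.1]{HuanJans20}. The actual knockoffs can be coupled to equal these whenever the sampled partition is $\pi^*$. Otherwise the false discovery proportion is at most one. \qed

\subsection{Proof of Theorem \ref{lower}}
\emph{Stability of $D$.} Changing $o(n)$ labels multiplies each $g_{kl}$ by $1+o(1)$. To handle the means, write
\[
\sqrt{g_{kl}}=\sup_{b\ne0}\frac{\delta^\top\Gamma_*b}{\{b^\top(\Gamma_*+N^{-1})b\}^{1/2}}.
\]
A relative perturbation of $\Gamma_*$ by $p^{-1/4}$ changes this by at most $Cp^{-1/4}(\delta^\top\Gamma_*\delta)^{1/2}$. By \eqref{Vbound}, $\delta^\top\Gamma_*\delta\le g_{kl}+C\sqrt{g_{kl}/n}$. So $\sqrt{pg_{kl}}$ changes by $o(1+\sqrt{pg_{kl}})$, which proves the first assertion.

\emph{A Bayes problem.} Let $k,l$ attain the minimum that defines $D$, and choose a set $\mathcal I$ of $\lfloor n/D\rfloor$ observations in cluster $k$. Draw their labels independently and uniformly from $\{k,l\}$, keeping all other labels fixed. Draw the means as $\Gamma_*^{1/2}\mathbf G$. Given the labels $z$, the data have density $L_z:=L_{z,\theta_*}$, with column covariance $\Sigma_z$.

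The sampled mixture lies in $\mathcal U$ except with probability $Ce^{-c\sqrt p}$. This is smaller than every power of $n$, so it suffices to prove both bounds for the Bayes problem. All estimates below are uniform in $z$.

Let $z^i$ switch the label of $i\in\mathcal I$. The rows other than $i$ have the same law under $L_z$ and $L_{z^i}$. Given those rows, the entries of row $i$ are independent normals. Their variance is $\sigma_k^2+V_{kk}$ or $\sigma_l^2+V_{ll}$ according to the label, where $V$ is computed without row $i$. The expected squared difference between the two conditional means of an entry is $(1+o(1))g_{kl}$. By \eqref{Vbound}, $V_{kk}-V_{ll}=O(\sqrt{g_{kl}/n})$.

Since $D^2=o(p)$, the Kullback-Leibler formula for normals gives $\mathrm{KL}(L_z,L_{z^i})=(1+o(1))D^2/2$. If $e^{x_j}$ are the eigenvalues of $\Sigma_z^{-1}\Sigma_{z^i}$, the same divergence equals $\frac p2\sum_j(e^{-x_j}-1+x_j)$. Therefore
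\begin{equation}\label{flip}
\sum_jx_j^2=(2+o(1))D^2/p,\qquad d(\Sigma_z,\Sigma_{z^i})^2=(1+o(1))D^2/8.
\end{equation}
Put $\ell_i=\log(L_{z^i}/L_z)$.

(a) Let $\E'$ denote expectation under the density proportional to $\sqrt{L_zL_{z^i}}$. Under it, $\ell_i$ has mean $p\sum_j\{\tanh(x_j/2)-x_j/2\}=o(1)$ and variance $2p\sum_j\tanh^2(x_j/2)=O(D^2)$. By Jensen's inequality,
\[
\int\min(L_z,L_{z^i})=e^{-d(\Sigma_z,\Sigma_{z^i})^2}\,\E'e^{-|\ell_i|/2}\ge e^{-(1+o(1))D^2/8}.
\]
Any estimator of $z_i$ errs with probability at least half this bound, even if it is given all the other labels.

Among the labelings in the support of the prior, let $\widehat z$ be closest to $\widehat\pi$. On that support $r$ equals the Hamming distance, because $|\mathcal I|=o(n)$. By the triangle inequality, $\widehat z$ has at most $2r(\widehat\pi,\pi')$ errors. Summing over $\mathcal I$ proves (a), since $|\mathcal I|=ne^{-o(D^2)}$.

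(b) The rule with the highest probability of exact recovery maximizes $L_z$ over the support. It fails whenever $\max_{i\in\mathcal I}\ell_i>0$ at the true $z$. Put $H_i=\Sigma_z^{1/2}\Sigma_{z^i}^{-1}\Sigma_z^{1/2}-I$. Under $L_z$,
\[
\ell_i=-\mathrm{KL}(L_z,L_{z^i})-\frac12\sum_{j=1}^p(\xi_j^\top H_i\xi_j-\tr H_i),
\]
where the $\xi_j$ are independent $\N(0,I_n)$ vectors. By \eqref{flip}, $\|H_i\|_F^2=(2+o(1))D^2/p$, so $\operatorname{Var}\ell_i=(1+o(1))D^2$.

For $i\ne i'$, the labelings $z^i$ and $z^{i'}$ differ in two places. Lemma~\ref{geom}(b), with $z^{i'}$ in the role of $z^*$, gives
\[
\|H_i-H_{i'}\|_F^2=(16+o(1))\,d(\Sigma_{z^i},\Sigma_{z^{i'}})^2/p\ge(4-o(1))D^2/p.
\]
Since $\operatorname{Cov}(\ell_i,\ell_{i'})=\frac p2\tr(H_iH_{i'})$, the correlations are bounded above by $o(1)$.

We use the following case of \citet[Proposition 2.1]{CherChet17}. Consider $p$ independent centered random vectors of dimension at most $n$, whose coordinates have unit variance and uniformly bounded subexponential norms. The probability that their normalized sum lies in any given rectangle differs from its Gaussian counterpart by $O(\{\log^7(np)/p\}^{1/6})$.

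Standardized Gaussian quadratic forms meet these conditions. By this result and Slepian's inequality, the largest standardized $\ell_i$ is at least $(1-o(1))\sqrt{2\log|\mathcal I|}$ with probability tending to one. As $|\mathcal I|=n^{1-o(1)}$, it follows that
\[
\max_i\ell_i\ge(1-o(1))D\sqrt{2\log n}-(1+o(1))D^2/2
\]
with probability tending to one. The right side is eventually positive when $D^2\le(8-\epsilon)\log n$. \qed

\subsection{Proof of Theorem \ref{nogo}}
Merge $A_1$ and $A_2$ into one block $A$, and split $B$ into any two halves. This produces $\frac12\binom{2s}s$ partitions, each with the same block sizes and hence the same prior probability as $\pi^*$. We show that each has marginal likelihood at least that of $\pi^*$, for all hyperparameters at once. Both assertions then follow. The constants in this proof are absolute.

Let $\X_J$ contain the rows in a block $J$. Integration in \eqref{nw} shows that the marginal likelihood of this block is a factor depending only on $|J|$ and the hyperparameters, times
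\[
|F_J|^{-(v+|J|)/2},\qquad F_J=wI+(w/\kappa)\one\one^\top+\X_J\X_J^\top .
\]
Splitting a block $J$ of size $2s$ into halves $J_1,J_2$ therefore changes the log marginal likelihood by a term free of the data plus
\[
\frac s2\log|F_J|-\frac{v+s}2\,\mathcal M_J,\qquad \mathcal M_J=\log\frac{|F_{J_1}||F_{J_2}|}{|F_J|}.
\]
It suffices to prove that $\mathcal M_B\le\mathcal M_A$ and $|F_B|\ge|F_A|$.

Entrywise second moments give
\[
\|\X_A\X_A^\top-pI-p\one\one^\top\|_F+\|\X_B\X_B^\top-4pI\|_F=O_P(s\|b\|^2+s\sqrt p)=o_P(p).
\]
We work on the event that the left side is at most $\epsilon p$, for a small absolute constant $\epsilon$. This event involves neither the hyperparameters nor the split. Define
\[
c_A=w+p,\quad c_B=w+4p,\quad \rho=p/c_A,\quad
u_A=\frac{s(w/\kappa+p)}{c_A},\quad u_B=\frac{sw/\kappa}{c_B}.
\]
For $J=A,B$ we then have $F_J/c_J=F^0_J+E_J$, where $F_J^0=I+(u_J/s)\one\one^\top$ and $\|E_J\|_F\le\epsilon\rho$. Also $c_B=(1+3\rho)c_A$, $\rho\le\min(u_A,1)$, and
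\begin{equation}\label{gap}
u_A-u_B\ge\tfrac12\rho\max(u_A,1).
\end{equation}

\emph{Comparison of $\mathcal M_A$ and $\mathcal M_B$.} When $E_J=0$, $\mathcal M_J$ equals $h(u_J)$, where
\[
h(u)=2\log(1+u)-\log(1+2u),\qquad h'(u)=\frac{2u}{(1+u)(1+2u)}.
\]
Expand the three log determinants around $F_J^0\succeq I$ and its diagonal blocks. The identity parts of the inverses cancel in the linear term. What remains is $\tr(TE_J)$ for a matrix with $\|T\|_F\le4\min(u_J,1)$. The remainder is $O(\|E_J\|_F^2)$. Thus, for both blocks,
\[
|\mathcal M_J-h(u_J)|\le C\epsilon\rho\min(u_A,1).
\]
On $[u_A/2,u_A]$ we have $h'\ge c\min(u_A,1/u_A)$, and the right side of \eqref{gap} is at most $u_A/2$. Hence $h(u_A)-h(u_B)\ge c\rho\min(u_A,1)$. For small $\epsilon$ this proves $\mathcal M_B\le\mathcal M_A$.

\emph{Comparison of the determinants.} We have
\[
\log|F_J|=2s\log c_J+\log(1+2u_J)+O(\epsilon\rho\sqrt s),\qquad
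\frac{1+2u_B}{1+2u_A}\ge\frac1{(1+3\rho)(1+2s\rho)}.
\]
Since $1+3\rho\ge(1+\rho)^2$ and $1+2s\rho\le(1+\rho)^{2s}$,
\[
\log|F_B|-\log|F_A|\ge(2s-2)\log(1+\rho)-C\epsilon\rho\sqrt s .
\]
This is positive for $s\ge2$ and small $\epsilon$. \qed

\end{document}
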